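\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mpFq}{{}^m_pF_q^{(\alpha)}}
\newcommand{\bJ}{\mathbf{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Evaluation by Shifting the Eigenvalues]
{Evaluating the Truncated Hypergeometric Function of a Matrix Argument by Shifting the Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Koev and Edelman showed that the hypergeometric series of an $n\times n$ matrix argument, truncated at degree $m$ to $P$ terms, can be evaluated from the eigenvalues in $O(nP^2)$ arithmetic operations, and in $O(P)$ operations for a scalar matrix. We give a short proof of both bounds, in which the sum over horizontal strips is replaced by a common shift of the eigenvalues. The proof also gives the bound $O(nm^{3/2}P)$. The results hold for every Jack parameter $\alpha>0$, provided the terms of the truncation are defined and the number of hypergeometric parameters is fixed.
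\end{abstract}

\maketitle

\section{Introduction}

Many eigenvalue distributions in multivariate statistics and random matrix theory are given by hypergeometric functions of a matrix argument~\cite{muirhead}. These functions are series of Jack functions, and the standard method for summing them is due to Koev and Edelman~\cite{KE}. In this paper we obtain their complexity bounds by a simpler route. A variable equal to zero can be appended to a Jack function at no cost, and adding the same number to all the variables amounts to solving a sparse linear differential equation with constant coefficients. Every point of $\mathbb{C}^n$ is reached by alternating these two moves $n$ times.

We begin with the definitions. A partition $\kappa=(\kappa_1,\kappa_2,\ldots)$ of size $|\kappa|$ is identified with its set of boxes $s=(i,j)$, $1\le j\le\kappa_i$, and $\kappa'$ is its conjugate. Fix $\alpha>0$ and put
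$$
c(i,j)\equiv j-1-\frac{i-1}{\alpha},\qquad
(a)_\kappa\equiv\prod_{s\in\kappa}\big(a+c(s)\big).
$$
Let $\Lambda$ be the set of partitions of size at most $m$ with at most $n$ parts, including the empty partition, and let $P_{mn}\equiv\#\Lambda$. For a matrix $X$ with eigenvalues $x_1,\ldots,x_n\in\mathbb{C}$, the {\em truncated hypergeometric function} is
\begin{equation}
\mpFq(a_1,\ldots,a_p;b_1,\ldots,b_q;X)\equiv
\sum_{\kappa\in\Lambda}
\frac{(a_1)_\kappa\cdots(a_p)_\kappa}{(b_1)_\kappa\cdots(b_q)_\kappa}
\cdot\frac{C_\kappa(X)}{|\kappa|!}.
\label{trunc}
\end{equation}
Here $C_\kappa(X)=C_\kappa(x_1,\ldots,x_n)$ is the Jack function of parameter $\alpha$, scaled so that $\sum_{|\kappa|=k}C_\kappa(X)=(\operatorname{tr}X)^k$.

The main result of~\cite{KE}, stated in Section~5 of that paper, consists of the bounds $O(P_{mn})$ and $O(nP_{mn}^2)$ in the following theorem.

\begin{theorem}
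\label{main}
Let $m,n\ge1$ and $\alpha>0$, and suppose that no denominator in~\eqref{trunc} vanishes. Put $d\equiv\min(n,\sqrt{2m})$. Given the eigenvalues of $X$, the sum~\eqref{trunc} can be computed
\begin{itemize}
\item[(a)] in $O(P_{mn})$ arithmetic operations when $X=xI$;
\item[(b)] in $O(nmdP_{mn})$, and hence in $O(nP_{mn}^2)$, arithmetic operations for any $X$.
\end{itemize}
The bounds in {\rm(b)} also hold for the function of two matrix arguments, in which $C_\kappa(X)$ is replaced by $C_\kappa(X)C_\kappa(Y)/C_\kappa(I)$, and for any sum $\sum_{\kappa\in\Lambda}g_\kappa C_\kappa(X)$ with given coefficients $g_\kappa$. The implied constants depend only on $p$ and $q$.
\end{theorem}

Section~\ref{sec_prev} reviews earlier work. Section~\ref{sec_approach} lists the facts that we quote and proves the two lemmas on which the theorem rests. The algorithms are in Section~\ref{sec_algs}, and the operation count in Section~\ref{sec_cost} completes the proof. Section~\ref{sec_example} works out a small case, and Section~\ref{sec_concl} mentions what is left open.

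\section{Previous Algorithms}
\label{sec_prev}

Guti\'errez, Rodriguez, and S\'aez~\cite{GRS} treated $\alpha=2$ by expanding each $C_\kappa$ in monomials. For fixed $m$ the number of monomials grows like $n^m$.

Koev and Edelman~\cite{KE}, building on Demmel and Koev~\cite{DK}, made the cost linear in $n$. They use the branching rule for the Jack functions $J_\kappa$ in Stanley's normalization~\cite{stanley}:
\begin{equation}
J_\kappa(x_1,\ldots,x_r,z)=\sum_\mu\beta_{\kappa\mu}\,z^{|\kappa|-|\mu|}J_\mu(x_1,\ldots,x_r).
\label{branch}
\end{equation}
Here $\kappa/\mu$ runs over all horizontal strips, and $\beta_{\kappa\mu}$ is a ratio of products of hook lengths. Their proof derives one formula for updating the coefficients of the series \cite[Lemma~3.1]{KE} and another for updating $\beta_{\kappa\mu}$ from strip to strip \cite[Lemma~3.2]{KE}. It then nests a recursion over strips inside a recursion over partitions. We use neither update formula and enumerate no strips, since we need only the coefficient of $z^1$ in~\eqref{branch}. The two updates in~\cite{KE} also become more expensive as the partitions grow, while the final bounds there are obtained by counting terms. The count below includes every operation.

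For $\alpha=1$, Chan, Drensky, Edelman, Kan, and Koev~\cite{CDEKK} gave two algorithms that cost $O(n^2)$ per Schur function and are subtraction-free for nonnegative arguments. In that case their bound is better than ours unless $n$ is large compared with $m$.

The effect of a common shift on a Jack function is well known. It is described by the generalized binomial formula, studied by Bingham~\cite{bingham} for $\alpha=2$ and by Lassalle~\cite{lassalle}, Kaneko~\cite{kaneko}, and Okounkov and Olshanski~\cite{OO} in general. Lemma~\ref{lem_lower} below is the first-order part of that formula and is not new; we include a short proof so as not to depend on this theory. Dumitriu, Edelman, and Shuman~\cite{MOPS} compute the generalized binomial coefficients from the one-box ones, and Chen and Sahi~\cite{CS} use the operator of Lemma~\ref{lem_lower} to construct differential equations for ${}_pF_q$. Our contribution is to apply the shift one variable at a time, as in~\eqref{product}, as a method of evaluation. We have not seen this done elsewhere.

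\section{Our Approach}
\label{sec_approach}

The upper and lower hook lengths of a box $(i,j)\in\kappa$ are the positive numbers
$$
h^*_\kappa(i,j)\equiv\kappa'_j-i+\alpha(\kappa_i-j+1),\qquad
h_*^\kappa(i,j)\equiv\kappa'_j-i+1+\alpha(\kappa_i-j).
$$
Write $\mu\lessdot\kappa$ if the partition $\mu$ is obtained from $\kappa$ by deleting one box, and denote that box by $\kappa/\mu$. Let $\partial_i\equiv\partial/\partial x_i$. We quote three standard facts from~\cite{stanley}; see also \cite[Ch.~VI, \S10]{macdonald}.

\begin{itemize}
\item[(A)] {\em Normalization.} The Jack function $J_\kappa$ is symmetric and homogeneous of degree $|\kappa|$, and it is unchanged when a variable equal to zero is appended. Its coefficient of $x_1\cdots x_{|\kappa|}$ is $|\kappa|!$, and
$$
C_\kappa=\frac{\alpha^{|\kappa|}\,|\kappa|!}{j_\kappa}\,J_\kappa,
\qquad\text{where}\qquad
j_\kappa\equiv\prod_{s\in\kappa}h^*_\kappa(s)\,h_*^\kappa(s).
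$$

\item[(B)] {\em The differential equation} \cite[Thm.~3.1]{stanley}. In $r$ variables, $D_rJ_\kappa=e_r(\kappa)J_\kappa$, where
$$
D_r\equiv\frac\alpha2\sum_{i}x_i^2\partial_i^2+\sum_{i\ne j}\frac{x_i^2}{x_i-x_j}\,\partial_i,
\qquad
e_r(\kappa)\equiv\sum_{s\in\kappa}\big(r-1+\alpha c(s)\big).
$$

\item[(C)] {\em The one-box case of}~\eqref{branch} \cite[Prop.~4.2 and Thm.~6.1]{stanley}. The coefficient of $z$ in $J_\kappa(x_1,\ldots,x_r,z)$ is $\sum_{\mu\lessdot\kappa}\beta_{\kappa\mu}J_\mu(x_1,\ldots,x_r)$, where, for $\kappa/\mu=(i,j)$,
$$
\beta_{\kappa\mu}=\prod_{t=1}^{j-1}\frac{h^*_\kappa(i,t)}{h^*_\mu(i,t)}\cdot
\prod_{t=1}^{i-1}\frac{h_*^\kappa(t,j)}{h_*^\mu(t,j)}.
$$
\end{itemize}

By (A), the sum~\eqref{trunc} equals
\begin{equation}
\sum_{\kappa\in\Lambda}\frac{w_\kappa}{j_\kappa}\,J_\kappa(X),
\quad\text{where}\quad
w_\kappa\equiv\prod_{s\in\kappa}\phi(s),\quad
\phi(s)\equiv\alpha\,\frac{\prod_{i=1}^p(a_i+c(s))}{\prod_{i=1}^q(b_i+c(s))}.
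\label{sum}
\end{equation}
We treat the coefficients and the Jack functions in turn.

\subsection{Computing the Coefficients}

We have $w_\emptyset=j_\emptyset=1$. For $\kappa\ne\emptyset$, let $\kappa^-$ be $\kappa$ without the last box of its last row. Then
\begin{equation}
w_\kappa=w_{\kappa^-}\cdot\phi(\kappa/\kappa^-).
\label{wrec}
\end{equation}
The hook product $j_\kappa$ is just as cheap. Let $R\kappa$ be $\kappa$ without its first row, and let $S\kappa$ be $\kappa$ without its first column, with $R\emptyset=S\emptyset=\emptyset$.

\begin{lemma}
\label{lem_corner}
For $\kappa\ne\emptyset$,
\begin{equation}
j_\kappa=h^*_\kappa(1,1)\,h_*^\kappa(1,1)\cdot\frac{j_{R\kappa}\;j_{S\kappa}}{j_{RS\kappa}}.
\label{jrec}
\end{equation}
\end{lemma}

\begin{proof}
The hook lengths of a box depend only on the boxes below it and to its right. So the boxes $(i,j)\in\kappa$ with $i>1$ contribute $j_{R\kappa}$ to $j_\kappa$, those with $j>1$ contribute $j_{S\kappa}$, and those counted twice contribute $j_{RS\kappa}$. Only $(1,1)$ is left.
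\end{proof}

\subsection{Shifting the Jack Function}

\begin{lemma}
\label{lem_lower}
In $r\ge1$ variables,
\begin{equation}
(\partial_1+\cdots+\partial_r)J_\kappa
=\sum_{\mu\lessdot\kappa}\big(r+\alpha c(\kappa/\mu)\big)\beta_{\kappa\mu}J_\mu.
\label{lower}
\end{equation}
\end{lemma}

\begin{proof}
Take $x_1,\ldots,x_r$ distinct and nonzero, and add a variable $x_{r+1}=z$. By (C),
$$
J_\kappa(x_1,\ldots,x_r,z)=J_\kappa+zf+O(z^2),\qquad
f\equiv\sum_{\mu\lessdot\kappa}\beta_{\kappa\mu}J_\mu,
$$
where the Jack functions on the right are in $r$ variables. Every term of $D_{r+1}$ that differentiates in $z$ carries a factor $z^2$, and $x_i^2/(x_i-z)=x_i+z+O(z^2)$. Comparing coefficients of $z$ in equation (B) for $r+1$ variables therefore gives
$$
\Big(D_r+\sum_{i=1}^rx_i\partial_i\Big)f+\sum_{i=1}^r\partial_iJ_\kappa=e_{r+1}(\kappa)f.
$$
By (B) and homogeneity, the operator in parentheses multiplies $J_\mu$ by $e_r(\mu)+|\mu|=e_{r+1}(\mu)$. Since $e_{r+1}(\kappa)-e_{r+1}(\mu)=r+\alpha c(\kappa/\mu)$, this is~\eqref{lower}.
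\end{proof}

Collect the Jack functions in a column vector $\bJ\equiv(J_\kappa)_{\kappa\in\Lambda}$. Let $L_r$ be the $\Lambda\times\Lambda$ matrix with entries
$$
(L_r)_{\kappa\mu}\equiv\big(r+\alpha c(\kappa/\mu)\big)\beta_{\kappa\mu}\qquad\text{for }\mu\lessdot\kappa,
$$
and zeros elsewhere. Since $\Lambda$ is closed under deleting boxes, \eqref{lower} says that $y(t)\equiv\bJ(x_1+t,\ldots,x_r+t)$ satisfies $y'=L_ry$. Hence
\begin{equation}
\bJ(x_1+t,\ldots,x_r+t)=e^{tL_r}\,\bJ(x_1,\ldots,x_r).
\label{shift}
\end{equation}
No partition in $\Lambda$ has $m+1$ boxes to delete, so $L_r^{m+1}=0$ and the exponential is a polynomial of degree at most $m$ in $tL_r$.

Now put $x_{n+1}\equiv0$ and $v_r\equiv\bJ(x_1-x_{r+1},\ldots,x_r-x_{r+1})$ for $0\le r\le n$. Then $v_n=\bJ(X)$, and $v_0$ is the unit vector $\delta$ at the empty partition. Appending a zero gives $v_{r-1}=\bJ(x_1-x_r,\ldots,x_{r-1}-x_r,0)$, and shifting these $r$ arguments by $x_r-x_{r+1}$ gives $v_r$. Thus
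\begin{equation}
\bJ(X)=e^{x_nL_n}\,e^{(x_{n-1}-x_n)L_{n-1}}\cdots e^{(x_1-x_2)L_1}\,\delta.
\label{product}
\end{equation}

For $X=xI$ only the factor $e^{xL_n}$ remains, so $J_\kappa(xI)=x^k(L_n^k)_{\kappa\emptyset}/k!$ with $k=|\kappa|$. This matrix entry is a sum over the chains $\emptyset\lessdot\cdots\lessdot\kappa$, each of which uses every box of $\kappa$ once. By (C), the products of the $\beta$'s along these chains add up to the coefficient of $x_1\cdots x_k$ in $J_\kappa$, which is $k!$. We recover Stanley's formula \cite[Thm.~5.4]{stanley}:
\begin{equation}
J_\kappa(xI)=\prod_{s\in\kappa}x\big(n+\alpha c(s)\big).
\label{scalar}
\end{equation}

\section{Algorithms for Evaluating the Truncation}
\label{sec_algs}

Both algorithms run through $\Lambda$ in an order in which every partition comes after those that it properly contains. In particular, a nonempty $\kappa$ comes after $\kappa^-$, $R\kappa$, $S\kappa$, and $RS\kappa$.

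\subsection{The Case of a Scalar Matrix}

By~\eqref{scalar}, the Jack function can be absorbed into $w_\kappa$.

\begin{algorithm}[$X=xI$]
\label{alg_scalar}
Replace $\phi(s)$ by $\phi(s)\,x\,(n+\alpha c(s))$. Compute all $w_\kappa$ and $j_\kappa$ from~\eqref{wrec} and~\eqref{jrec}, and return $\sum_{\kappa\in\Lambda}w_\kappa/j_\kappa$.
\end{algorithm}

\subsection{The General Case}

We apply the exponentials in~\eqref{product} from right to left, each by Horner's rule, and substitute the result into~\eqref{sum}.

\begin{algorithm}[Arbitrary $X$]
\label{alg_general}
Set $x_{n+1}=0$ and $v=\delta$.
\begin{enumerate}
\item Compute $\beta_{\kappa\mu}$ from (C) for all $\mu\lessdot\kappa$ in $\Lambda$.
\item For $r=1,\ldots,n$:

\quad set $u=v$;

\quad for $k=m,m-1,\ldots,1$, set $u=v+\dfrac{x_r-x_{r+1}}{k}\,L_ru$;

\quad set $v=u$.
\item Compute all $w_\kappa$ and $j_\kappa$ from~\eqref{wrec} and~\eqref{jrec}, and return $\sum_{\kappa\in\Lambda}w_\kappa v_\kappa/j_\kappa$.
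\end{enumerate}
\end{algorithm}

\subsection{Implementation Notes}

The indexing hides no further cost. As in~\cite{KE}, regard $\Lambda$ as a tree in which the children $(\nu,t)$ of a partition $\nu$ arise by appending a part $t$ and are stored consecutively. Store with each node its size, its number of parts, its first and last parts, and the address of its first child. Breadth-first order sorts $\Lambda$ by the number of parts and then lexicographically, so it is an order of the required kind. For $\kappa=(\nu,t)$ we have
$$
\kappa^-=(\nu,t-1),\qquad S\kappa=(S\nu,t-1),\qquad R\kappa=(R\nu,t),
$$
where $(\nu,0)$ means $\nu$, except that $R\kappa=\emptyset$ when $\nu=\emptyset$. These three addresses are therefore obtained in $O(1)$ steps from addresses already stored. Any other partition is located in $O(m)$ steps by descending from the root, and this is needed only once for each pair $\mu\lessdot\kappa$.

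\section{Complexity Analysis}
\label{sec_cost}

\begin{proof}[Proof of Theorem~\ref{main}]
Each use of~\eqref{wrec} or~\eqref{jrec} takes $O(1)$ operations for fixed $p$ and $q$. So Algorithm~\ref{alg_scalar} and step~(3) of Algorithm~\ref{alg_general} cost $O(P_{mn})$. This proves~(a).

A partition in $\Lambda$ with $k$ distinct positive parts has $k$ removable boxes. Here $k\le n$ and $k(k+1)/2\le m$, so $k\le d$. There are thus at most $dP_{mn}$ pairs $\mu\lessdot\kappa$. Step~(1) spends $O(m)$ operations on each pair, and step~(2) passes over all the pairs $nm$ times. The total is $O(nmdP_{mn})$.

To deduce the bound $O(nP_{mn}^2)$ we check that $md\le4P_{mn}$. If $n=1$, then $md=m<P_{mn}$. If $n\ge2$, counting only the partitions with at most two parts gives
$$
4P_{mn}\ge4\sum_{k=0}^m\frac{k+1}{2}=(m+1)(m+2)\ge m\sqrt{2m}\ge md.
$$
This proves~(b).

Finally, Algorithm~\ref{alg_general} produces every $J_\kappa(X)$ and $j_\kappa$. By (A), another $O(P_{mn})$ operations give every $C_\kappa(X)$ and any linear combination of them. For two matrix arguments we do this for $X$, $Y$, and $I$, noting that $C_\kappa(I)>0$ for $\kappa\in\Lambda$ by~\eqref{scalar}.
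\end{proof}

The Hardy--Ramanujan estimate for the number of partitions gives $P_{mn}\le P_{mm}=O\big(e^{\pi\sqrt{2m/3}}\big)$. The cost of Algorithm~\ref{alg_scalar} is therefore bounded independently of $n$, and that of Algorithm~\ref{alg_general} is
$$
O\big(n\,m^{3/2}\,e^{\pi\sqrt{2m/3}}\big).
$$
The corresponding bound in~\cite{KE} is $O\big(n\,e^{2\pi\sqrt{2m/3}}\big)$.

\section{An Example}
\label{sec_example}

Let $m=n=2$, and order $\Lambda$ as $\emptyset,(1),(2),(1,1)$. Then
$$
L_r=\begin{bmatrix}0&0&0&0\\ r&0&0&0\\ 0&2(r+\alpha)&0&0\\ 0&2(r-1)&0&0\end{bmatrix}.
$$
With $t=x_1-x_2$, the two shifts in~\eqref{product} give
$$
v_1=\begin{bmatrix}1\\ t\\ (1+\alpha)t^2\\ 0\end{bmatrix},\qquad
v_2=\begin{bmatrix}1\\ t+2x_2\\ (1+\alpha)t^2+2(2+\alpha)x_2(t+x_2)\\ 2x_2(t+x_2)\end{bmatrix}.
$$
The entries of $v_2$ simplify to the known Jack functions $1$, $x_1+x_2$, $(1+\alpha)(x_1^2+x_2^2)+2x_1x_2$, and $2x_1x_2$.

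\section{Conclusions and Open Problems}
\label{sec_concl}

The bounds of Koev and Edelman follow from two identities. The recurrence~\eqref{jrec} gives each hook product in a constant number of operations, and the product~\eqref{product} gives all the Jack functions with $nm$ sparse matrix--vector multiplications.

Our results are operation counts in exact arithmetic. We have run no numerical experiments, and the behavior of Algorithm~\ref{alg_general} under rounding remains to be studied, particularly for complex eigenvalues or eigenvalues of mixed sign. We also do not know whether $e^{tL_r}$ can be applied to a vector substantially faster than by $m$ multiplications with $L_r$.

\end{document}
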